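\documentclass[12pt, reqno]{amsart}
\usepackage{geometry,amsthm,amssymb,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Team}{\mathrm{Team}}
\newcommand{\val}{\mathrm{val}}

\title[Which team learns more?]{Comparing Teams of Language Learners is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A team of $n$ learners runs in parallel on the positive examples of a recursively enumerable language, and succeeds if at least $m$ of them converge to a correct grammar. The power of such a team is not determined by the ratio $m/n$, and teams have so far been compared only for special families of parameters. We give an algorithm that decides, for any $m,n,k,l$, whether every class learnable by $m$ out of $n$ learners is learnable by $k$ out of $l$. It works for arbitrary monotone success conditions. The conjectures on which a team has settled are treated as a stock of rule tables, which is only added to and is run in parallel. This turns the comparison into an infinite game with an $\omega$-regular winning condition. The winner's strategy yields either a uniform simulation or a separating class.
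\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Learners that work side by side can achieve more than a single learner. In Gold's model \cite{gold}, a learner reads a growing list of examples and must eventually settle on a correct program. A team \cite{smith} consists of several such learners, only some of which have to be right. Write $[m,n]$ for the requirement that $m$ out of $n$ be right. The basic question about teams is how two such requirements compare.

One line of work concerns the learning of computable functions, and there the answer is known. For learning in the limit, Pitt and Smith \cite{ps} proved that $[m,n]$ has the same power as $[1,\lfloor n/m\rfloor]$. For learners that may conjecture only once the picture is irregular, but Ambainis, Aps\={\i}tis, Freivalds and Smith \cite{aafs} proved that the comparison is decidable.

The other line concerns the learning of languages in the limit from positive examples, usually denoted TxtEx. Jain and Sharma \cite{js1,js2} found a much more complicated structure here. A success ratio above $2/3$ gives nothing beyond a single learner, while $[2,3]$ gives more. The requirement $[2,4]$ allows more to be learned than $[1,2]$, yet $[3,6]$ does not. Their simulations and diagonalizations settle many families of cases, and we know of no general criterion. Ambainis \cite{amb}, after proving general results for a restricted form of probabilistic and team learning, left their analogues for language learning in the limit as an open problem. For teams, the question is this:

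\emph{Is there an algorithm which decides whether every class of languages learnable by an $[m,n]$ team is learnable by a $[k,l]$ team?}

We prove that there is. Two difficulties have to be overcome. A learner cannot be seen to have converged. Also, two grammars cannot be seen to disagree, since a number accepted by one may be accepted later by the other.

Our setting resembles the model of Mondal and Ghosh \cite{mg}. Their learner owns a stock of rule tables, to which it may add but which it may not edit. It runs the tables in parallel, so that a table which loops does not block the others. The conjectures of the converged members of a team form a similar stock. The question then becomes:

\emph{What can a second team achieve by running these tables in parallel and taking unions of what they accept?}

We show that this is governed by a game with finitely many kinds of moves, and that no other way of using the first team does better.

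Several of our tools have a history. Reducing an inclusion problem of learning theory to a game is the method of Kummer and Stephan \cite{ks} and of \cite{aafs}, where the games are finite. General success conditions also appear in \cite{aafs}. Infinite games of enumeration go back to Lachlan \cite{lachlan}, and Solovay \cite{solovay} used one to follow groups of equal enumerable sets. We use the stabilizing sequences of Blum and Blum \cite{bb} and Fulk \cite{fulk}, a priority argument of the usual kind, and the theorem of B\"uchi and Landweber \cite{bl}.

Section \ref{learning} defines team learning, and Section \ref{game} defines the game. Section \ref{simulation} turns a win for one player into a simulation. Section \ref{separation} turns a win for the other into a separating class. In Section \ref{decision} we combine the two and obtain the algorithm.

\section{Team Learning}\label{learning}

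A \emph{language} is a recursively enumerable subset of $\mathbb N$. The language accepted by the rule table with index $g$ is $W_g$, and $W_{g,s}$ is the set of $x\le s$ accepted within $s$ steps. Finite objects are identified with their codes. The code $\langle\cdots\rangle$ of a tuple is at least as large as each coordinate.

A \emph{sequence} is a finite sequence of numbers and pause symbols $\#$. It is \emph{over} $X$ if all its numbers lie in $X$. A \emph{text} for $L$ is an infinite such sequence whose set of numbers is exactly $L$. The first $s$ entries of a text $T$ form $T[s]$.

\begin{definition}\label{learner}
\textbf{Learner.}

A learner is a total computable map $M$ from sequences to indices. It \emph{succeeds} on a text $T$ for $L$ if $M(T[s])$ is eventually equal to one index $g$, and $W_g=L$.
\end{definition}

As usual, partial learners give nothing more, since a learner can repeat its previous conjecture while it waits for a computation to finish.

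\begin{definition}\label{team}
\textbf{Team and Success Condition.}

A success condition on a finite set $I$ is an upward closed family $\A$ of nonempty subsets of $I$. A team $(M_i)_{i\in I}$ of learners \emph{$\A$-learns} $L$ if, for every text $T$ for $L$,
$$
\{i\in I : M_i \text{ succeeds on } T\}\in\A .
$$
A class of languages belongs to $\Team(\A)$ if one team $\A$-learns all its members. For $F\subseteq I$, we write $\A|F$ for the condition $\{S\in\A : S\subseteq F\}$ on $F$.
\end{definition}

Thus $[m,n]$ consists of the subsets of $\{1,\dots,n\}$ with at least $m$ elements. If $\A$ is empty, then $\Team(\A)$ contains only the empty class.

We next describe a stock of conjectures on which a team has settled.

\begin{definition}\label{certificate}
\textbf{Certificate.}

A certificate for $(M_i)_{i\in I}$ is a list $c=((i_1,\sigma_1),\dots,(i_r,\sigma_r))$, where the $i_j$ are distinct members of $I$ and each sequence $\sigma_j$ is a prefix of the next. Put $U(c)=\{i_1,\dots,i_r\}$ and $g_{i_j}(c)=M_{i_j}(\sigma_j)$. Let $\sigma_c$ be $\sigma_r$, or the empty sequence if $r=0$.

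The certificate is \emph{valid} for $L$ if $\sigma_c$ is over $L$ and
$$
M_{i_j}(\sigma_j\rho)=M_{i_j}(\sigma_j)\quad\text{for all $j$ and all $\rho$ over $L$.}
$$
Given finite sets $X_0\subseteq X_1\subseteq\cdots$ with union $L$, the certificate \emph{looks valid} at stage $s$ if the same holds with $X_s$ in place of $L$ and with the code of $\rho$ at most $s$.
\end{definition}

For all large $s$, a certificate looks valid exactly when it is valid. An \emph{extension} of a certificate is obtained by appending one pair. It adds a conjecture and changes none of the old ones.

\begin{theorem}\label{stock}
\textbf{Correct Conjectures in a Certificate.}

Suppose that $(M_i)_{i\in I}$ $\A$-learns $L$ and that $c$ is valid for $L$. Let $S=\{i\in U(c): W_{g_i(c)}=L\}$.
\begin{enumerate}
\item If no extension of $c$ is valid for $L$, then $S\in\A$.
\item If $S=\varnothing$, then the learners $\tau\mapsto M_i(\sigma_c\tau)$, for $i\in I\setminus U(c)$, form a team that $\A|(I\setminus U(c))$-learns $L$.
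\end{enumerate}
\end{theorem}
\begin{proof}
On any text for $L$ that begins with $\sigma_c$, the members of $U(c)$ that succeed are exactly those of $S$. This gives (2).

In case (1), for every $i\notin U(c)$, every sequence over $L$ that extends $\sigma_c$ can be extended over $L$ so that $M_i$ changes its mind. Do this for each such $i$ in turn, infinitely often, and insert the elements of $L$ in between. On the resulting text the set of successful learners is $S$.
\end{proof}

Since $\varnothing\notin\A$, every learned language has a valid certificate of length one.

It is common to require that the same members succeed on all texts for $L$. This does not change $\Team(\A)$. At stage $s$, start from the empty certificate and repeatedly append the least pair, of code at most $s$, that keeps it looking valid. Let the $i$th new learner output $g_i$ of the result, when this is defined. For large $s$ the result begins with a fixed valid certificate which has no valid extension and which depends only on $L$. Now apply Theorem \ref{stock}(1).

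\section{A Game Model of the Team}\label{game}

Fix a condition $\A$ on a nonempty set $I$ and a condition $\B$ on a set $J$. The game has two players. Challenger stands for an $\A$-team, and Simulator stands for a $\B$-team.

When all the conjectures in the stock are wrong, Theorem \ref{stock}(2) leaves a smaller team. Simulator must keep enough learners free to deal with it.

\begin{definition}\label{sufficient}
\textbf{Sufficient Set.}

Let $\varnothing\ne U\subseteq I$. A set $F\subseteq J$ is \emph{sufficient} for $U$ if
$$
\Team(\A|(I\setminus U))\subseteq\Team(\B|F).
$$
\end{definition}

The game is played with abstract objects called \emph{markers}. A node $u$ of the tree below represents the supposition that the learners in $U_u$ have converged and that those in $P_u$ are correct.

\begin{definition}\label{position}
\textbf{Position.}

A position is a finite rooted tree. Each node $u$ has sets $\varnothing\ne P_u\subseteq U_u\subseteq I$.

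For each $i\in P_u$ the node has a \emph{table} $K_{u,i}$, which is a finite set of markers. If $v$ is a child of $u$ and $i\in P_u\cap P_v$, then $K_{v,i}$ and $K_{u,i}$ are the same table, so a change to one is a change to both. Put $C_u=\bigcap_{i\in P_u}K_{u,i}$. A node with two children also has a set of markers $Y_u$, its \emph{buffer}, and a set $Q_u\subseteq P_u$.

For each $b\in J$ the pair $(u,b)$ holds a \emph{guess}, which is again a finite set of markers. Several pairs may hold the same guess.

The tables and buffers are the \emph{registers}. The \emph{type} of a marker is the set of existing registers that contain it.
\end{definition}

\begin{definition}\label{moves}
\textbf{Moves.}

Challenger begins by choosing $i\in I$. The tree is then a root with $P=U=\{i\}$, an empty table, and a separate empty guess for each $b\in J$. In each turn Challenger passes or makes one of the following moves.
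\begin{enumerate}
\item \emph{Open} a leaf $u$. The members of $P_u$ take turns, in cyclic order, as the \emph{leader} of the openings of $u$. A new marker is added to the table of the leader $i$. Then $Y_u$ becomes a copy of this table, and $Q_u=\{i\}$.
\item \emph{Deliver}, at a node $u$ with two children, to some $i\in P_u\setminus Q_u$. The markers of $Y_u$ are added to $K_{u,i}$, and $i$ joins $Q_u$.
\item \emph{Recruit} some $i\notin U_u$ at a leaf $u$. The node gets one child $v$, with $U_v=U_u\cup\{i\}$ and $P_v=P_u\cup\{i\}$. The new table $K_{v,i}$ starts as a copy of $C_u$.
\item \emph{Dismiss}, at a node with one child. All its proper descendants are deleted.
\end{enumerate}
After (1) or (2), all proper descendants of $u$ are deleted. If $Q_u=P_u$, the buffer is deleted and $u$ is a leaf. Otherwise $u$ gets two new children with $U=U_u$: the \emph{informed} child has $P=Q_u$, and the \emph{uninformed} child has $P=P_u\setminus Q_u$.

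Every new child is a leaf and holds the same guesses as its parent. A table is deleted when no remaining node has it.

Simulator then replies as follows.
\begin{enumerate}[(a)]
\item At any pairs $(u,b)$ it chooses, it \emph{replaces} the guess by a new empty one. Other holders of the old guess keep it.
\item For any triples $(u,b,\theta)$ it chooses, it adds all markers of type $\theta$ to the guess held by $(u,b)$.
\item If Challenger has opened $u$, it must name a \emph{reserve} $F\subseteq J$ that is sufficient for $U_u$.
\end{enumerate}
\end{definition}

The subtree of $u$ consists of $u$ and its descendants. We shall use three consequences of the rules.
\begin{enumerate}[(G1)]
\item While $u$ exists, no move is made at a proper ancestor of $u$. A move at a node incomparable with $u$ neither reads nor changes a register of the subtree of $u$.
\item Two markers of equal type have equal types at all later times. An empty type stays empty.
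\item Let $v$ have two children, and let $e$ be the marker of its latest opening. Then $e$ is in every table of the informed child's subtree, and in no register of the uninformed child's subtree.
\end{enumerate}
For (G1), a move at a node with children deletes them, and incomparable nodes share no registers. For (G2), moves act on old markers only by copying, union, intersection and deletion of registers. Property (G3) holds at the opening and, by (G1), is preserved by each delivery and each later move.

\begin{definition}\label{winning}
\textbf{Winning Condition.}

A node is \emph{permanent} if it is never deleted. It is \emph{busy} if it is opened infinitely often. At a busy node $t$ every buffer is delivered to all of $P_t$, and every member leads infinitely often. So all the tables of $t$ have the same limit, denoted $\Lambda_t$.

We say that $b\in J$ is \emph{disturbed} at $u$ whenever the guess of $(u,b)$ is replaced, or $b$ is in a reserve named for $u$. We say that $b$ is \emph{right} at a busy node $t$ if $b$ is disturbed only finitely often in the subtree of $t$, and the final guess of $(t,b)$ has limit $\Lambda_t$.

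The first player who fails to move legally loses. If both always move legally, Simulator wins if and only if every busy node $t$ satisfies
$$
P_t\in\A\implies\{b\in J: b\text{ is right at }t\}\in\B .
$$
\end{definition}

For example, let $\A=[2,3]$ and $\B=[1,1]$. Challenger recruits a second learner and opens the resulting node $t$. It recruits the third learner at each child of $t$, and keeps opening and delivering at the two new nodes. Their limits differ by (G3), so one guess cannot serve both, and Simulator must make a replacement. When it does, Challenger delivers at $t$ and starts again. Then $t$ is busy and the only member of $J$ is disturbed infinitely often, so Challenger wins.

We use the theorem of B\"uchi and Landweber \cite{bl} in the following form. Suppose two players alternately choose letters from finite alphabets, and the winning condition is a sentence of monadic second-order logic (MSO) about the resulting infinite word. Then one player has a winning strategy computed by a finite automaton. The winner and the automaton can be computed from the sentence.

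\begin{theorem}\label{solvable}
\textbf{The Game can be Solved.}

One of the players has a computable winning strategy. The winner and the strategy can be computed from $\A$, $\B$ and the list of pairs $(U,F)$ with $F$ sufficient for $U$.
\end{theorem}
\begin{proof}
The number $2|I\setminus U_u|+|P_u|$ decreases from parent to child. So nodes have addresses in a fixed finite set. Refer to a buffer by the address of its node, and to a table by the address of the node with which it was created. There are then finitely many types, and both players choose from finite alphabets.

Call the tree, with the sets $U_u,P_u,Q_u$ and the next leaders, the shape of the position. There are finitely many shapes. The shape determines the legal moves, and the shape and the move determine the next shape.

At most one marker is created in a turn, so a marker can be identified with its turn. A guess can be identified with the turn, the address and the member of $J$ at which it was created. The type of a given marker is updated from turn to turn by a finite automaton that reads the play. So is the set of holders of a given guess. Hence the relations ``marker $x$ has type $\theta$ in turn $y$'' and ``this pair holds this guess in turn $y$'' are definable in MSO. It follows that membership of a marker in the limit of a guess is definable, and so is membership in the limit of a table of a permanent node.

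A permanent node is an address that from some turn on is occupied and is never subject to deletion. The remaining clauses of Definition \ref{winning} say that certain events occur finitely or infinitely often. So the winning condition is an MSO sentence that can be written down effectively, and the theorem of B\"uchi and Landweber applies.
\end{proof}

\section{Simulation of Learning Teams}\label{simulation}

We now let a real $\A$-team play the part of Challenger. Its conjectures are run in parallel, and a move is made whenever one of them catches up with another.

\begin{theorem}\label{simulate}
\textbf{A Win for Simulator gives Inclusion.}

If Simulator has a computable winning strategy, then $\Team(\A)\subseteq\Team(\B)$.
\end{theorem}
\begin{proof}
Let $(M_i)_{i\in I}$ $\A$-learn the class $\mathcal L$.

\smallskip
\emph{Teams for the reserves.}
Let $F$ be sufficient for $U$. Consider the pairs $(c,L)$ such that $L\in\mathcal L$, the certificate $c$ is valid for $L$, $U(c)=U$, and no conjecture of $c$ is correct for $L$. By Theorem \ref{stock}(2), the class of the corresponding sets $\{2c\}\cup\{2x+1:x\in L\}$ is in $\Team(\A|(I\setminus U))$. It is therefore in $\Team(\B|F)$. After decoding we obtain learners $R^F_b(c,\cdot)$ for $b\in F$, computable uniformly in $c$, which $\B|F$-learn $L$ for every such pair $(c,L)$.

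\smallskip
\emph{The plays.}
For each certificate $c^0=((i,\sigma))$ of length one we define a computable play, in which Simulator follows its strategy. We attach the following data.
\begin{itemize}
\item Each node $u$ has a certificate $c_u$ with $U(c_u)=U_u$. Informed and uninformed children inherit it.
\item Each table $K_{u,i}$ has a language $V_{u,i}$, with finite approximations $V_{u,i,s}$. These depend only on the table.
\item Each marker $e$ has a finite set of numbers $\val(e)$. For a set $X$ of markers, $\val(X)=\bigcup_{e\in X}\val(e)$.
\end{itemize}
Challenger starts with $i$. The root has certificate $c^0$, and its table has language $W_{g_i(c^0)}$.

In stage $s$, Challenger visits each node that exists at the start of the stage and has not been deleted since, and finally passes. At $u$ it acts as follows.
\begin{enumerate}
\item If $u$ has two children, it delivers to the first $i\in P_u\setminus Q_u$ with $\val(Y_u)\subseteq V_{u,i,s}$, if there is one.
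\item If $u$ has one child $v$, it dismisses unless $c_v$ looks valid at stage $s$ for every $V_{u,i}$ with $i\in P_u$.
\item On the visits at which $u$ is a leaf, it alternates between two actions, beginning with the first. The first is to open $u$, giving the new marker the value $V_{u,i,s}$, where $i$ is the leader. The second is to take the next pair $(j,\sigma)$ from $u$'s copy of a list in which every pair occurs infinitely often. Suppose that appending it to $c_u$ gives a certificate $c$ that looks valid at stage $s$ for every $V_{u,i}$ with $i\in P_u$. Then Challenger recruits $j$, and for the new child $v$ it sets
$$
c_v=c,\qquad Z_v=\val(C_u),\qquad V_{v,j}=W_{g_j(c)}\cup Z_v .
$$
The finite set $Z_v$ is fixed at this moment.
\end{enumerate}

Every move preserves $\val(K_{u,i})\subseteq V_{u,i}$. Only finitely many moves are made at a permanent node that is not busy, and it does not end as a leaf. So every permanent node $u$ is of one of three kinds.
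\begin{itemize}
\item[($\alpha$)] It has two permanent children. Then $i\in P_u$ is on the informed side if and only if $\val(Y_u)\subseteq V_{u,i}$.
\item[($\beta$)] It has one permanent child $v$. Then for every $i\in P_u$, the certificate $c_v$ is valid for $V_{u,i}$, and $Z_v\subseteq V_{u,i}$.
\item[($\gamma$)] It is busy. Every $i\in P_u$ leads infinitely often, so $V_{u,i}=\val(\Lambda_u)$. No extension of $c_u$ is valid for this language, since such an extension would eventually be recruited and never dismissed.
\end{itemize}

\smallskip
\emph{The new team.}
Let the input be $T[s]$, and let $X_s$ be its set of numbers. Take the least certificate $c^0\le s$ of length one that looks valid at stage $s$ for the input. If there is none, all learners output $0$. Otherwise run the play of $c^0$ for $s$ stages, and walk down from the root.

At a node $u$, let $r_u$ be the number of its openings so far. Let $a_u$ be the largest $a\le s$ such that $X_s$ and $V_{u,i,s}$ agree below $a$ for some $i\in P_u$. The walk stops if $u$ is a leaf or $a_u\le r_u$. Otherwise:
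\begin{itemize}
\item If $u$ has two children, it goes to the informed child when $\val(Y_u)\subseteq X_s$, and to the uninformed child when not.
\item If $u$ has one child $v$, it goes to $v$ when $Z_v\subseteq X_s$ and $c_v$ looks valid for the input. It stops when not.
\end{itemize}

Suppose that the walk stops at $u$. Let $F$ be the reserve named at opening number $\min(a_u+1,r_u)$ of $u$, with $F=\varnothing$ if $r_u=0$. For $b\in F$, the learner $N_b$ outputs $R^F_b(c_u,T[s])$. For $b\notin F$, it outputs an index for $\val(G)$, where $G$ is the limit of the guess now held by $(u,b)$. This index is chosen to depend only on $c^0$ and on which guess it is.

\smallskip
\emph{Correctness.}
Let $T$ be a text for $L\in\mathcal L$. The choice of $c^0$ converges to a certificate valid for $L$, and we consider its play. For a permanent node $u$, the number $a_u$ tends to infinity if $L=V_{u,i}$ for some $i\in P_u$. Otherwise it is eventually constant.

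Call a permanent node $u$ \emph{reached} if the following three conditions hold.
\begin{itemize}
\item The walk visits $u$ for all large $s$.
\item The certificate $c_u$ is valid for $L$.
\item Every $i\in U_u$ with $W_{g_i(c_u)}=L$ has $i\in P_u$ and $V_{u,i}=L$.
\end{itemize}
The root is reached. Choose a reached node $u$ with no reached child.

If $u$ is of kind ($\alpha$) or ($\beta$), the decision of the walk at $u$ is eventually constant. If that decision were to go on to a child, then the child would be reached, by the description of the two kinds and the tests made by the walk. So the decision is to stop. The same description then shows that $L$ differs from every $V_{u,i}$, for otherwise all the tests would eventually be passed. Two cases remain.

First, suppose that $L\ne V_{u,i}$ for all $i\in P_u$. The walk eventually always stops at $u$; for busy $u$ this is because $r_u\to\infty$ while $a_u$ is bounded. The reserve $F$ that is used is eventually constant. No conjecture of $c_u$ is correct, so the team $R^F(c_u,\cdot)$ $\B|F$-learns $L$. Hence the set of successful $N_b$ is in $\B$.

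Second, suppose that $u$ is busy and $L=\val(\Lambda_u)$. By ($\gamma$) and Theorem \ref{stock}(1), we have $P_u\in\A$. Since Simulator wins, the set of $b$ that are right at $u$ is in $\B$. Fix such a $b$. For large $s$ the walk stops either at $u$, or at a descendant created after the last disturbance of $b$ in the subtree of $u$. Also $\min(a_u+1,r_u)\to\infty$. So for large $s$ we have $b\notin F$, and the stopping node holds the final guess of $(u,b)$. Thus $N_b$ converges to an index for $\val(\Lambda_u)=L$.
\end{proof}

\section{Separation of Learning Teams}\label{separation}

A real team is not bound by Simulator's rules. It may inspect programs, enumerate numbers it has never seen, and change its mind for any reason. We now show that none of this helps. Throughout the section, Challenger has a computable winning strategy.

For each nonempty $U\subseteq I$, fix a class $\mathcal H_U\in\Team(\A|(I\setminus U))$ that belongs to $\Team(\B|F)$ for no $F$ insufficient for $U$. To obtain it, choose a witnessing class for each insufficient $F$. Replace each of its languages $H$ by $\{\langle F,0\rangle\}\cup\{\langle F,x+1\rangle:x\in H\}$, and take the union of these finitely many classes. One team learns the union, because any number in the input reveals $F$.

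Let $d$ be an index of a tuple $(N_b)_{b\in J}$ of partial computable functions. We construct a play, uniformly in $d$, in which these functions determine Simulator's replies. The construction stalls if it calls for an undefined value. We shall analyse it only when all $N_b$ are total.

Each marker $e$ gets a finite set $\val(e)$ of numbers of the form $\langle d,p,z\rangle$. One of them is the \emph{name} of $e$. A number is \emph{live} if it belongs to $\val(e)$ for a marker $e$ of nonempty type. All other numbers are \emph{dead}. We say that a number is in a register if it is in the value of one of its markers.

Each node $u$ has a sequence $\tau_u$ over $\val(C_u)$. It also has at most one \emph{plan} $(b,\rho)$, where $b\in J$ and $\rho$ extends $\tau_u$. The root starts with the empty sequence, and a new child starts with its parent's sequence. Neither starts with a plan.

At $u$ we order $J$ by \emph{seniority}. The earlier the last mind change of $N_b$ along $\tau_u$, the more senior $b$ is. No change counts as earliest, and ties are broken in a fixed order. In turn $s$, the \emph{guard} of $b$ at $u$ is the least dead number in $W_{N_b(\tau_u),s}$, if there is one.

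A plan serves to force a mind change, while a guard serves to keep a conjecture wrong. The two conflict when a plan needs a dead number, and seniority settles the conflict.

\begin{definition}\label{play}
\textbf{The Play Against a Team.}

Challenger follows its strategy. When the strategy opens $u$ in turn $s$, we carry out the four steps below.

A \emph{period} of $u$ runs from its creation, or from the end of its Step 3, to its next opening. The \emph{reports} of a period are the sequences $\tau_v$ held during it by proper descendants $v$ of $u$, together with the sequences $\rho_b$ found during it in Step 4 anywhere in the subtree of $u$. They all extend $\tau_u$.

\begin{enumerate}[Step 1.]
\item Consider the reports of the period just ended. A pair $(b,\rho)$ is eligible if $\rho$ is such a report, $N_b$ changes its mind between $\tau_u$ and $\rho$, and $\rho$ contains no guard of a member senior to $b$. Take an eligible pair with $b$ most senior. If $u$ has no plan, or $b$ is senior to the member in its plan, adopt this pair as the plan and let $D$ be the set of dead numbers in $\rho$. If no pair is adopted, let $D=\varnothing$.

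\item Make the move. Give the new marker $e$ a name $\langle d,p,0\rangle$, with $p$ larger than $s$ and than all numbers used so far. Let $\val(e)$ consist of this name and of $D$. The numbers in $D$ are \emph{revived}.

\item If there is a plan $(b,\rho)$ with $\rho$ over $\val(C_u)$, set $\tau_u=\rho$ and drop the plan. If there is now no plan, append to $\tau_u$ a listing of $\val(C_u)$ and a pause. Any children just created take the resulting $\tau_u$.

\item Take $q$ larger than $s$ and than all numbers used so far. Search in parallel through the extensions of $\tau_u$ over
$$
\val(C_u)\cup\{\langle d,p,z\rangle: p>q,\ z\in\mathbb N\}.
$$
Stop on finding a set $F$ sufficient for $U_u$ and, for each $b\in F$, an extension $\rho_b$ with $N_b(\rho_b)\ne N_b(\tau_u)$. The set $F$ is Simulator's reserve.
\end{enumerate}
The name in Step 2 and the new numbers in the sequences $\rho_b$ are said to be \emph{introduced} at $u$.

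Every guess has an index as its label, and the initial guess for $b$ is labelled with $N_b$'s conjecture on the empty sequence. In every turn $s$, Simulator replies as follows.
\begin{enumerate}[(a)]
\item Let $(v,b)$ hold a guess labelled $g$. If $g\ne N_b(\tau_v)$, or if $W_{g,s}$ contains a number revived in this turn, the guess is replaced by one labelled $N_b(\tau_v)$.
\item Let a guess labelled $g$ be held by some pair. For each marker $e$ of nonempty type with $\val(e)\cap W_{g,s}\ne\varnothing$, all markers of the type of $e$ are added to this guess.
\end{enumerate}
\end{definition}

We first check that different branches of the tree do not compete for numbers.

\begin{theorem}\label{local}
\textbf{Revival is Local.}

\begin{enumerate}
\item Distinct markers of nonempty type have disjoint values.
\item When $u$ is opened, every number in a report of the period just ended either is in a table of $u$, or is dead and was introduced in the subtree of $u$ during that period.
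\end{enumerate}
\end{theorem}
\begin{proof}
A new marker receives only dead numbers, so (1) follows from (G2).

Consider a number that occurs, during a period of $u$, in a register or sequence of the subtree of $u$. We claim that it was in a table of $u$ when the period began, or was introduced in the subtree during the period. This holds at the start of the period. It is preserved by copying between registers, by (G1), and it is preserved by Steps 3 and 4. It is also preserved by a revival at a proper descendant, since that descendant's reports were produced in the subtree during the same period. This proves the claim.

Tables only grow, so a dead number in a report is of the second kind. This holds for every node. Hence a number can be revived only at the node that introduced it, or at an ancestor of that node.

Now let $x$ be introduced in the subtree of $u$. By (G1), while $u$ exists, $x$ can be revived only within that subtree and cannot be copied out of its registers. When $u$ is opened it is a leaf. So $x$ is then in a table of $u$ or is dead.
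\end{proof}

For a search in Step 4 at $u$, a number $p>q$ and a language $H$, put
$$
X_{p,H}=\val(C_u)\cup\{\langle d,p,0\rangle\}\cup\{\langle d,p,z+1\rangle:z\in H\}.
$$

\begin{definition}\label{sep-team}
\textbf{The Separating Team.}

On input $\tau$, the learner $M_i$ reads $d$ from the first number in $\tau$ and runs the construction for $d$ for $|\tau|$ computation steps. It then walks down the current tree to a leaf. At a node with two children, it goes to the informed child if and only if $\tau$ contains the name of the marker of that node's latest opening.

\begin{enumerate}
\item Suppose the construction is in Step 4 at a node $u$ of the walk, and $i\notin U_u$. Then $M_i$ treats its input as part of a text for some $X_{p,H}$. It reads off $p$, passes the decoded input to member $i$ of the team for $\mathcal H_{U_u}$, and turns that member's conjecture $g$ into an index for $X_{p,W_g}$.
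\item Otherwise, if $i\in P_v$ for a node $v$ of the walk, $M_i$ outputs an index for the limit of $\val(K_{v,i})$. This index depends only on $d$ and on which table it is.
\end{enumerate}
When the required data are missing, $M_i$ outputs $0$. Let $\mathcal L$ be the class of all languages that $(M_i)_{i\in I}$ $\A$-learns.
\end{definition}

Let $v$ be a proper ancestor of $u$ with two children, and let $e$ be the marker of its latest opening. While $u$ exists, the name of $e$ stays live and belongs to no other marker. By (G3), we have the following.
\begin{itemize}
\item[($*$)] If $u$ is on the informed side of $v$, the name of $e$ is in $\val(C_u)$. Otherwise it is in no table of $u$.
\end{itemize}

\begin{theorem}\label{searches}
\textbf{A Successful Team Supplies the Reserves.}

If $(N_b)_{b\in J}$ is a team that $\B$-learns $\mathcal L$, then every search in Step 4 of the play against it ends.
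\end{theorem}
\begin{proof}
Suppose that a search at $u$ never ends. Let $F$ be the set of all $b$ such that $N_b$ changes its mind on some extension allowed in that search. Then $F$ is insufficient for $U_u$.

Let $p>q$ and $H\in\mathcal H_{U_u}$. By ($*$), on any text for $X_{p,H}$ the walk eventually always visits $u$. The learners outside $U_u$ then follow clause (1) of Definition \ref{sep-team}. So $X_{p,H}\in\mathcal L$.

A set has the form $X_{p,H}$ for at most one $p$. We can therefore choose $p>q$ such that none of the finitely many sets $W_{N_b(\tau_u)}$ has this form. Turn a text for $H\in\mathcal H_{U_u}$ into a text for $X_{p,H}$ by writing $\tau_u$, then $\val(C_u)$, then $\langle d,p,0\rangle$, and then the coded text. Only members of $F$ can succeed on it, and the successful set is in $\B$. Decoding their conjectures gives $\mathcal H_{U_u}\in\Team(\B|F)$, a contradiction.
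\end{proof}

The next theorem transfers Challenger's win from the game to the real learners.

\begin{theorem}\label{transfer}
\textbf{Successful Learners are Right.}

Suppose that the play against a team $(N_b)_{b\in J}$ is infinite. Let $t$ be busy, and put $L=\val(\Lambda_t)$.
\begin{enumerate}
\item Every $M_i$ with $i\in P_t$ succeeds on every text for $L$.
\item The sequences $\tau_t$ converge to a text $T$ for $L$.
\item If $N_b$ succeeds on $T$, then $b$ is right at $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By (G1) and ($*$), on any text for $L$ the walk eventually always visits $t$. The searches at proper ancestors of $t$ are eventually over. Every node $u$ in the subtree of $t$ has $P_t\subseteq U_u$. So for $i\in P_t$, the learner $M_i$ eventually always outputs the index of the limit of $\val(K_{t,i})$, which is $L$.

(2) While $t$ has a plan, $\tau_t$ and the order of seniority do not change. So a plan can be superseded only finitely many times in a row. By Theorem \ref{local} and Step 2, every number of an adopted plan is in a table of $t$. It therefore eventually enters $\val(C_t)$, and the last plan in the row is carried out. Thus $\val(C_t)$ is appended to $\tau_t$ infinitely often. This proves (2).

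(3) Call $b$ convergent if $N_b$ converges on $T$. At all late times the convergent members are the most senior ones at $t$, and their order is fixed. By induction along this order we show that, for each convergent $b$, only finitely many openings of $t$ have
\begin{enumerate}[(i)]
\item a report along which $N_b$ changes its mind beyond $\tau_t$, or
\item a report that contains the guard of $b$.
\end{enumerate}

Assume this for all members senior to $b$. At late openings of $t$, none of them has a plan or an eligible pair, and no report contains one of their guards. Suppose (i) occurs for $b$ at such an opening. After Step 1 the node $t$ has a plan for $b$. This plan is never superseded, so it is carried out and $N_b$ changes its mind on $T$. As $b$ is convergent, (i) occurs only finitely often.

At still later openings, any pair adopted at $t$ belongs to a member junior to $b$. Suppose that the guard $y$ of $b$ lies in a report at such an opening. Then $y$ is not revived at this opening. By Theorem \ref{local}(2), it was introduced in the subtree of $t$ during the period just ended. By the same theorem, a later revival could take place only at a proper ancestor of $t$, and these are never opened again. So $y$ stays dead, and the guard of $b$ at $t$ is at most $y$ from now on. The dead numbers in later reports of $t$ are introduced later, and so exceed $y$. Thus (ii) does not occur again. This completes the induction.

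Every sequence produced in the subtree of $t$, other than $\tau_t$ itself, is a report at the next opening of $t$. So at all late times the following hold for each convergent $b$ and each node $v$ of the subtree.
\begin{itemize}
\item The value $N_b(\tau_v)$ is the final conjecture of $N_b$ on $T$.
\item The member $b$ is in no reserve named for $v$.
\item Every pair adopted at $v$ belongs to a member that is not convergent, and that is junior to $b$ at $v$.
\end{itemize}
Fix a turn $s_0$, later than the creation of $t$, from which these statements hold.

Now let $N_b$ succeed on $T$ with final conjecture $g$, so that $W_g=L$. We claim that $W_{g,s}$ contains no dead number at the start of any turn $s\ge s_0$. Otherwise let $y$ be the least number that is ever such a dead number, say in turn $s$. Since $y\in L$, we have $y\in\val(e)$ for some $e\in\Lambda_t$. This marker has nonempty type from its creation on, so it is created in turn $s$ or later. By (G1), it is created at a node $v$ in the subtree of $t$. Its name exceeds $s\ge y$, so $y$ is revived at $v$. But at that moment $y$ is the guard of $b$ at $v$, by minimality, and the adopted pair belongs to a junior member. This contradicts Step 1.

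So neither reason for a replacement applies to $b$ in the subtree of $t$ at late times. Hence $b$ is disturbed there only finitely often. Let $G$ be the limit of the final guess of $(t,b)$, whose label is $g$. It remains to show that $G=\Lambda_t$.

If $e\in\Lambda_t$, then its name is in $W_g$ and its type is never empty. So $e\in G$.

Conversely, let $e'$ be added to this guess in turn $s$. It then has the same nonempty type as some marker $e$ whose value contains a number $x\in W_{g,s}$. Since $x\in L$, there is $e^*\in\Lambda_t$ with $x\in\val(e^*)$. If $e^*$ were created after turn $s$, then $x$ would be revived at that time. The guess would be replaced at all its holders, and could not be final. So $e^*$ already exists in turn $s$, and $e^*=e$ by Theorem \ref{local}(1). Now (G2) gives $e'\in\Lambda_t$.
\end{proof}

\begin{theorem}\label{separate}
\textbf{A Win for Challenger gives Separation.}

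If Challenger has a computable winning strategy, then $\mathcal L\in\Team(\A)\setminus\Team(\B)$.
\end{theorem}
\begin{proof}
By definition $\mathcal L\in\Team(\A)$. Suppose that $(N_b)_{b\in J}$ $\B$-learns $\mathcal L$. By Theorem \ref{searches}, the play against it is infinite and Simulator always moves legally. Since Challenger wins, there is a busy node $t$ with $P_t\in\A$ at which the set of right members is not in $\B$.

By Theorem \ref{transfer}(1), the language $L=\val(\Lambda_t)$ is in $\mathcal L$. So the set of $b$ such that $N_b$ succeeds on the text $T$ of Theorem \ref{transfer}(2) is in $\B$. All these members are right at $t$ by Theorem \ref{transfer}(3). As $\B$ is upward closed, this is a contradiction.
\end{proof}

\section{Winning Strategies and Inclusion}\label{decision}

The rules of the game refer to inclusions between teams, but only to those in which the first team is smaller. We can therefore answer the question of the Introduction by recursion.

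\begin{theorem}\label{main}
\textbf{Inclusion of Teams is Decidable.}

There is an algorithm which, given success conditions $\A$ and $\B$ on finite sets, decides whether $\Team(\A)\subseteq\Team(\B)$. In particular, the relation
$$
\Team([m,n])\subseteq\Team([k,l])
$$
is decidable in $m,n,k,l$.

If the inclusion holds, one can compute from any team a second team that $\B$-learns every language which the first $\A$-learns. If it fails, one can compute a team that $\A$-learns a class outside $\Team(\B)$.
\end{theorem}
\begin{proof}
We use recursion on the size of the set $I$ underlying $\A$. If $I$ is empty, then $\Team(\A)$ contains only the empty class, and the inclusion holds.

Otherwise, for every nonempty $U\subseteq I$ and every $F\subseteq J$, decide recursively whether $F$ is sufficient for $U$. This is possible because $|I\setminus U|<|I|$. By Theorem \ref{solvable}, compute the winner of the game and a winning strategy. By Theorems \ref{simulate} and \ref{separate}, the inclusion holds if and only if the winner is Simulator.

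Both constructions are effective in the strategy, the teams $R^F$ and the teams for the classes $\mathcal H_U$. These teams are supplied by the last two assertions of the theorem for the smaller instances. So those assertions follow by the same recursion.
\end{proof}

For example, one can decide whether $[rm,rn]$ learns more than $[m,n]$. One can also compute the least $l$ for which $[k,l]$ learns everything that $[m,n]$ does, since $l=kn$ always suffices.

\section{Summary}\label{summary}

We have shown that any two teams of language learners can be compared by an algorithm. The comparison is decided by an infinite game whose winner has a finite-state strategy. When a simulation exists, it can be carried out without looking inside the conjectures of the given team: they are collected, run in parallel, and combined by unions of finite parts. When this method fails, an explicit class defeats every other method as well.

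The algorithm does not give a closed formula in $m,n,k,l$. Nor does it settle the corresponding question for probabilistic learners, where the stock of conjectures has no fixed finite size.

\begin{thebibliography}{99}

\bibitem{amb} A. Ambainis, Probabilistic and team PFIN-type learning: general properties, \emph{J. Comput. System Sci.} 74 (2008), 457--489.

\bibitem{aafs} A. Ambainis, K. Aps\={\i}tis, R. Freivalds and C. H. Smith, Hierarchies of probabilistic and team FIN-learning, \emph{Theoret. Comput. Sci.} 261 (2001), 91--117.

\bibitem{bb} L. Blum and M. Blum, Toward a mathematical theory of inductive inference, \emph{Information and Control} 28 (1975), 125--155.

\bibitem{bl} J. R. B\"uchi and L. H. Landweber, Solving sequential conditions by finite-state strategies, \emph{Trans. Amer. Math. Soc.} 138 (1969), 295--311.

\bibitem{fulk} M. Fulk, Prudence and other conditions on formal language learning, \emph{Inform. and Comput.} 85 (1990), 1--11.

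\bibitem{gold} E. M. Gold, Language identification in the limit, \emph{Information and Control} 10 (1967), 447--474.

\bibitem{js1} S. Jain and A. Sharma, Computational limits on team identification of languages, \emph{Inform. and Comput.} 130 (1996), 19--60.

\bibitem{js2} S. Jain and A. Sharma, Team learning of computable languages, \emph{Theory Comput. Syst.} 33 (2000), 35--58.

\bibitem{ks} M. Kummer and F. Stephan, Inclusion problems in parallel learning and games, \emph{J. Comput. System Sci.} 52 (1996), 403--420.

\bibitem{lachlan} A. H. Lachlan, On some games which are relevant to the theory of recursively enumerable sets, \emph{Ann. of Math.} 91 (1970), 291--310.

\bibitem{mg} N. Mondal and P. P. Ghosh, Parallel Computation is ESS, arXiv preprint, April 2013.

\bibitem{ps} L. Pitt and C. H. Smith, Probability and plurality for aggregations of learning machines, \emph{Inform. and Comput.} 77 (1988), 77--92.

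\bibitem{smith} C. H. Smith, The power of pluralism for automatic program synthesis, \emph{J. ACM} 29 (1982), 1144--1165.

\bibitem{solovay} R. M. Solovay, On random r.e.\ sets, in \emph{Non-Classical Logics, Model Theory and Computability}, North-Holland, 1977, 283--307.

\end{thebibliography}

\end{document}
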